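# Long Sessions Are Free: The Minimax Regret of Multi-User Contextual Cascading Bandits and Contextual MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a platform that serves $N$ users at once in each of $T$ episodes. Each user goes through a session of at most $H$ displays from $K$ arms, responds according to an unknown context-dependent model from a class $\mathcal F$, and yields a revenue in $[0,1]$. The setting contains the multi-user contextual cascading bandit of Park and Jia (2025). With $K=SA$, it also contains contextual Markov decision processes with $S$ states and $A$ actions. We prove that, for $|\mathcal F|\ge K^3$, the worst-case minimax regret is
$$\Theta\Big(\min\Big\{NT,\ \sqrt{KNT\ln|\mathcal F|}+N\ln|\mathcal F|\Big\}\Big).$$
The constants are universal, with no dependence on $H$ and no hidden logarithm. Sessions of any length are therefore no harder to learn than single displays. We first give a procedure for one user, Rehearsal with Backward Planning (RBP). Its multi-user version, MRBP, attains the rate with polynomially many calls to a planner and an online estimation oracle. For large catalogs or state spaces, $K$ can be replaced by a one-step disagreement coefficient at the price of a factor $\sqrt{\ln (2NT)}$, again with no dependence on $H$.

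## 1. Introduction

Personalized recommendation is usually modeled as a contextual bandit, in which each user is shown one of $K$ items and the platform learns from the response. This model is well understood. If the click probabilities belong to a known class $\mathcal F$, regret $O(\sqrt{KT\ln|\mathcal F|})$ is attainable by a reduction to online regression (Foster and Rakhlin 2020). A real user, however, sees many items during a visit. Cascading bandits (Kveton et al. 2015) describe such a visit as a scan that stops at the first click.

Park and Jia (2025) added ad-specific revenues and concurrent users. They cast the resulting multi-user contextual cascading bandit (MCCB) as a Markov decision process (MDP) and asked how regret scales with $T$, $H$ and $N$. Their bounds grow with $\sqrt H$ and require a logistic link, Gaussian contexts and a margin condition. A general answer has to deal with three difficulties.

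1. **Long sessions.** A small model error can compound over $H$ displays, and the number of displays of one arm can range over $\log H$ orders of magnitude.
2. **Users who do not return.** A context may appear only once, so there are no visit counts on which to base a confidence bound.
3. **Concurrent service.** All $N$ sessions of an episode are planned before any of them is observed.

We resolve all three for arbitrary session rules, bounded revenue functions and model classes. In the worst case, session length costs nothing, and concurrency costs an additive term that does not grow with $T$.

### 1.1. Contributions

- We propose **RBP**, which turns any estimated model into a randomized policy. For every $\alpha\le1/2$, its regret is $O(K\alpha+\text{error}/\alpha)$, where the error is the squared Hellinger distance between the predicted and true sessions (Theorem 1). This is the trade-off known for single displays.
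- We propose **MRBP**, whose regret is $O(\sqrt{KNT\mathcal E}+N\mathcal E)$ for any estimation oracle with cumulative error $\mathcal E$ (Theorem 2). Finite classes have $\mathcal E=\ln|\mathcal F|$.
- We extend the bound to **large catalogs and state spaces**, including contextual linear mixture MDPs (Theorem 3).
- We prove a **matching lower bound** for Theorem 2 (Theorem 4). In particular, the minimax regret of contextual MDPs with one user per episode is $\Theta(\min\{T,\sqrt{SAT\ln|\mathcal F|}\})$ (Corollary 2).

## 2. Related Work

**Cascading bandits** admit regret bounds without polynomial dependence on the list length in tabular and linear models (Vial et al. 2022, Liu et al. 2023). Du et al. (2024) add user states. Qin and Zhang (2026) obtain optimal bounds for general function classes in combinatorial semi-bandits, where rewards are additive and every chosen arm is observed. We need no additivity, monotonicity or smoothness of the revenue.

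**Horizon-free reinforcement learning** began with a question of Jiang and Agarwal (2018). For tabular MDPs without contexts, all dependence on $H$ was removed by Li et al. (2021) and Zhang et al. (2022), and Zhou et al. (2026) reached $\widetilde O(\sqrt{SAT}+S^8A^3)$. These methods collect samples from one fixed MDP. A recent preprint (arXiv:2612.21737) finds that problem strictly harder than contextual bandits once logarithms are counted. This is compatible with our result, which compares the two at equal $\ln|\mathcal F|$. With general function approximation, the bounds of Huang et al. (2024) and Wang et al. (2025) retain logarithmic factors in $H$.

**Contextual MDPs** are the subject of the work closest to ours. Levy et al. (2023) treat adversarial contexts with online regression oracles. For layered MDPs with per-step rewards in $[0,1]$, they obtain $\widetilde O(H^{2.5}\sqrt{SAT\mathcal R})$, where $\mathcal R$ is the oracles' regret. In that normalization our bound is $O(H\sqrt{SAT\mathcal E})$, and $H$ is only the scale of the revenue. They model rewards through their means, whereas we model response distributions. For i.i.d. contexts and offline oracles, Levy et al. (2026) give bounds polynomial in $H$, and arXiv:2612.39355 determines the horizon dependence due to unknown dynamics in layered MDPs. Theorem 1 is a bound on the decision-estimation coefficient of Foster et al. (2021a), whose own bound for tabular MDPs is polynomial in $H$. To our knowledge, no earlier bound for contextual MDPs with general function approximation is free of $H$ or tight up to a constant.

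**Parallel bandits** are known to pay an additive price for linear models (Han et al. 2020) and for classes of bounded eluder dimension (Chan et al. 2021). For general classes, the oracle-based bound of Levy et al. (2025) requires a stable oracle, and its $\sqrt T$ term grows with the delay. We instead run copies of the oracle on simulated data.

We borrow several tools. Agarwal et al. (2014) build an exploration distribution by repeated optimization with bonuses. Li et al. (2021) use quantiles of visit counts. Desautels et al. (2014) fill in pending outcomes with fictitious ones. The metric median goes back to Nemirovsky and Yudin; see Hsu and Sabato (2016). Other credits appear where they apply.

## 3. Problem Setting

### 3.1. Problem Formulation

There are $T$ episodes, $K$ arms and a finite response set $\mathcal Y$. At the start of episode $t$, the learner sees contexts $x_{t,1},\dots,x_{t,N}$. An adversary may choose them using everything that happened in earlier episodes.

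A *session* is a sequence $\tau=(k_1,y_1,k_2,y_2,\dots)$ of displayed arms and responses. Each context comes with two known objects:

- a *rule*, which lists the arms that may be displayed after each partial session. The session ends when this list is empty, which happens after at most $H$ displays;
- a *revenue* $R(\tau)\in[0,1]$ for every complete session.

A *policy* $\pi$ maps partial sessions to permitted arms. The learner chooses one policy $\pi_{t,n}$ per user, possibly at random, and receives the $N$ sessions when the episode ends. A policy thus reacts only to its own user's responses.

#### 3.1.1. Response Model Assumption

A *model* is a vector $g=(g_1,\dots,g_K)$ of distributions on $\mathcal Y$. Under $g$, every display of arm $k$ draws an independent response from $g_k$. A user with context $x$ follows an unknown model $f^\star(x)$, independently of other users.

For a fixed context, $\mathbb E_{g,\pi}$ denotes expectation over a session of $\pi$ under $g$, and $V_g(\pi)=\mathbb E_{g,\pi}R$. Replacing $\pi$ by a distribution $p$ over policies means averaging over $\pi\sim p$.

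### 3.2. MDP Representation

**Cascades.** In MCCB, a response is a click or a skip, and the session ends at the first click or after $H$ displays. A click on arm $k$ pays $e_k\in[0,1]$. Slates without repetition and frequency caps are obtained by changing the rule.

**Contextual MDPs.** An arm is a state–action pair, so $K=SA$. A response is a reward and a next state, and the rule permits the arms of the current state. The context specifies the initial state. Rewards are nonnegative and sum to at most one under the true model. We set $R=\min\{1,\sum_h r_h\}$, so that $R\le1$ under every model. A layered MDP is the special case in which $S$ counts the states of all layers.

### 3.3. Performance Metric

**Definition 1.** The pseudo-regret is
$$\mathrm{Regret}=\sum_{t=1}^T\sum_{n=1}^N\Big(\max_\pi V_{f^\star(x_{t,n})}(\pi)-V_{f^\star(x_{t,n})}(\pi_{t,n})\Big).$$

## 4. Algorithm: RBP

Fix one user and an estimated model $g$. Having no visit counts for this user, RBP creates them by rehearsing sessions under $g$.

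Each arm has a *level* $\ell_k\in\{0,1,2,\dots\}$. After each display of arm $k$, an artificial *alarm* rings with probability $2^{-\ell_k}$, independently of everything else. Let $B$ be either the number of distinct arms whose alarm rang during the session, or the indicator that this number is positive. The analysis covers both choices. Among policies that may react to past alarms, let
$$\pi_\ell\in\arg\max_\pi\ \mathbb E_{g,\pi}[R+8B].\tag{1}$$

> **Algorithm 1: Rehearsal with Backward Planning**
>
> **Input:** a context, a model $g$, and a forgetting rate $\alpha\in(0,1/2]$.
>
> 1. Set $\ell\leftarrow0$, $\bar\ell\leftarrow\lceil\log_2(H/\alpha)\rceil$ and $I\leftarrow\lceil\bar\ell/\alpha\rceil$. Draw $i$ uniformly from $\{0,\dots,I-1\}$.
> 2. Repeat $i$ times:
>    - with probability $\alpha$, lower every positive level by one;
>    - otherwise, simulate a session of $\pi_\ell$ under $g$, and raise by one the level of every arm whose alarm rang.
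> 3. Draw $H$ fresh uniform variables to decide the alarms of $\pi_\ell$, and return the resulting deterministic policy.

Forgetting is what removes $H$. Without it, an arm could climb through $\log H$ levels and spend only a small share of the rehearsal on each. With it, the rate at which an arm is raised from high levels is tied to the time it spends at high levels, however many levels there are.

### 4.1. MDP-Based Backward Planning

For MCCB, take $B$ to be the indicator. Write $p_k$ for the click probability under $g$ and $w_k=2^{-\ell_k}$. Let $V_h$ be the value from step $h$ once an alarm has rung, and $U_h$ the value before that. With $V_{H+1}=U_{H+1}=0$,
$$V_h=\max_k\{p_ke_k+(1-p_k)V_{h+1}\},$$
$$U_h=\max_k\big\{p_ke_k+8w_k+(1-p_k)\big(w_kV_{h+1}+(1-w_k)U_{h+1}\big)\big\}.$$

**Proposition 1 (Cost of Planning).** *Problem (1) can be solved in time $O(KH)$ for MCCB, and in time $O(KH+K\log K)$ for slates without repetition. For contextual MDPs, it can be solved in time polynomial in $S,A,H,N,T,|\mathcal Y|$ after a rounding of rewards that changes the regret by at most one.*

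The proofs of all propositions are in Appendix B.

## 5. Regret Analysis of RBP

### 5.1. Assumptions

This section places no restriction on the true model $f$ or the estimate $g$. For distributions $P$ and $Q$, let $\mathsf h(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance. Recall that $\sqrt{\mathsf h}$ is a metric and that $\mathrm{TV}\le\sqrt{2\mathsf h}$.

Put $\delta_k=\delta_k(f,g)=\mathsf h(f_k,g_k)$. Let $\mathsf h_\pi(f,g)$ be the squared Hellinger distance between the laws of a session of $\pi$ under $f$ and under $g$. Let $c_k$ be the number of displays of arm $k$ in a session, and write $a\wedge b=\min\{a,b\}$.

### 5.2. Regret Bound of RBP

**Theorem 1 (Regret Bound of RBP).** *Let $p$ be the law of the policy returned by Algorithm 1. For every rule, revenue and $H$, and every model $f$,*
$$\max_\pi V_f(\pi)-V_f(p)\ \le\ 96K\alpha+\frac{1600}{\alpha}\,\mathsf h_p(f,g).$$

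### 5.3. Proof Outline

The information in a session is the *truncated* sum of the information in its displays. Bounds of this kind come from the theory of Hellinger processes (Jacod and Shiryaev 2003; see also Jayram 2009 and Foster et al. 2024). We include a proof.

**Lemma 1 (Truncated Additivity).** *Let $P$ and $Q$ be laws of a sequence $Y_1,\dots,Y_m$. Let $\Delta_j$ be the squared Hellinger distance between the two conditional laws of $Y_j$ given $Y_1,\dots,Y_{j-1}$, and let $\Psi=\mathbb E_P[1\wedge\sum_j\Delta_j]$. Then $\Psi/10\le\mathsf h(P,Q)\le20\Psi$.*

For sessions this gives
$$\tfrac1{10}\,\mathbb E_{g,\pi}[1\wedge\langle c,\delta\rangle]\ \le\ \mathsf h_\pi(f,g)\ \le\ 20\,\mathbb E_{g,\pi}[1\wedge\langle c,\delta\rangle],\tag{2}$$
and the same holds with $\mathbb E_{f,\pi}$ in place of $\mathbb E_{g,\pi}$. The next lemma replaces the usual step-by-step propagation of value errors.

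**Lemma 2 (Horizon-Free Value Error).** *Let $s$ be a nondecreasing function of the counts with $s(0)=0$. Let $\rho\ge0$ satisfy $\langle c,\delta\rangle\le\rho\,s(c)$ whenever $s(c)<1$. Then, for every policy $\pi$,*
$$|V_f(\pi)-V_g(\pi)|\le2\,\mathbb E_{g,\pi}[1\wedge s(c)]+10\,(1\wedge\rho).$$

We apply it with $s(c)=\sum_kc_k/\mu_k$ for suitable quotas $\mu_k$. Large quotas make the first term small. The second term is controlled by the estimation error if $p$ fills each quota often enough. The rehearsal achieves both.

**Lemma 3 (Quotas).** *There are numbers $\mu_k\ge1$ such that, with $b(\pi)=\mathbb E_{g,\pi}[1\wedge\sum_kc_k/\mu_k]$:*

*(i) $V_g(\pi)+2b(\pi)\le V_g(p)+48K\alpha$ for every policy $\pi$;*

*(ii) $\mathbb E_{g,p}[1\wedge c_k/\mu_k]\ge\alpha/8$ for every arm with $\mu_k>1$.*

Appendices C and D contain the proofs.

## 6. Enhanced Algorithm: MRBP

It remains to supply $g$. An *estimation oracle* takes a list of past contexts and sessions, together with a new context, and draws a model from a distribution determined by these inputs. Deterministic oracles are a special case.

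The oracle's guarantee for user $n$ presumes that it has seen users $1,\dots,n-1$ of the same episode, but their sessions are still pending. We therefore let copies of the oracle simulate those sessions from their own predictions, and take a median of the results. The *median* of $J$ distributions is the one among them that is the center of the smallest closed $\sqrt{\mathsf h}$-ball containing more than $J/2$ of them.

> **Algorithm 2: Median Rehearsal with Backward Planning**
>
> **Input:** an oracle, a forgetting rate $\alpha$, and $J=\lceil32\ln(2KNT)\rceil$.
>
> In episode $t$, for $n=1,\dots,N$:
>
> 1. Do the following $J$ times, with fresh randomness each time.
>    - Copy the real data of episodes $1,\dots,t-1$.
>    - For $j=1,\dots,n-1$, call the oracle on the copy and $x_{t,j}$, simulate a session of $\pi_{t,j}$ under the returned model, and append it to the copy.
>    - Call the oracle on the copy and $x_{t,n}$, and record the returned model.
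> 2. For each arm $k$, let $\bar g_k$ be the median of the $J$ recorded distributions for that arm.
> 3. Obtain $\pi_{t,n}$ from Algorithm 1 with input $(x_{t,n},\bar g,\alpha)$.
>
> Then serve all $N$ users and append their real sessions to the data, in order.

Each user requires at most $JN$ oracle calls and $I$ solutions of (1).

## 7. Regret Analysis of MRBP

### 7.1. Assumptions

**(A1) Oracle error.** There is a known $\mathcal E\ge1/2$ with the following property. Suppose that $NT$ users are served one at a time, with contexts $x_i$ and policies $\pi_i$ chosen adaptively and possibly at random. Let $q_i$ be the oracle's output distribution given $x_i$ and the first $i-1$ real sessions. Then
$$\mathbb E\sum_{i=1}^{NT}\mathbb E_{g\sim q_i}\mathsf h_{\pi_i}(f^\star(x_i),g)\le\mathcal E.$$

**Remark 1.** This is the online estimation assumption of Foster et al. (2021a). Since $\mathsf h$ is at most the Kullback–Leibler divergence, it holds under realizability for any session-by-session log-loss learner with regret $\mathcal E$. Posterior sampling with a square-root likelihood also satisfies it, by a standard argument (Zhang 2006).

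**Proposition 2 (Oracles).** *Assumption (A1) can be met:*

*(a) with $\mathcal E=\ln|\mathcal F|$, if $f^\star$ lies in a known finite class $\mathcal F$ with $|\mathcal F|\ge2$;*

*(b) with $\mathcal E=1+(d+K)\ln(1+2c_zc_\theta NT)$, for MCCB with logistic click probabilities $\sigma(z_{x,k}^\top\theta)$, where $z_{x,k}\in\mathbb R^{d+K}$, $\|z_{x,k}\|\le c_z$ and $\|\theta\|\le c_\theta$.*

### 7.2. Regret Bound of MRBP

From now on, $C$ denotes a universal constant.

**Theorem 2 (Total Regret of MRBP).** *Under (A1), Algorithm 2 with $\alpha=\min\{1/2,\sqrt{\mathcal E/(KNT)}\}$ satisfies*
$$\mathbb E\,\mathrm{Regret}\le C\big(\sqrt{KNT\,\mathcal E}+N\mathcal E\big).$$

**Corollary 1.** *For the logistic MCCB of Proposition 2(b), with arbitrary contexts and $\Lambda=\ln(2+c_zc_\theta NT)$,*
$$\mathbb E\,\mathrm{Regret}\le C\big(\sqrt{K(d+K)NT\Lambda}+N(d+K)\Lambda\big).$$

This bound involves neither $H$, a margin, nor the curvature of the link. The explicit UCBBP bound of Park and Jia (2025) also contains the factor $\sqrt K$, through a minimum selection probability $p_{\min}\le1/K$.

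### 7.3. Proof Outline

Fix an episode, and condition on the past and on its contexts. Let $\bar q_n$ be the oracle's output distribution for user $n$ when it is fed the *real* sessions of users $1,\dots,n-1$, averaged over those sessions. It depends only on $\pi_{t,1},\dots,\pi_{t,n-1}$. Put
$$\epsilon_{t,n}=\mathbb E_{g\sim\bar q_n}\mathsf h_{\pi_{t,n}}(f^\star(x_{t,n}),g).$$
The real sessions, read in order, form a process covered by (A1). Hence
$$\mathbb E\sum_{t,n}\epsilon_{t,n}\le\mathcal E.\tag{3}$$
Call user $n$ *regular* if $\sum_{j<n}\epsilon_{t,j}\le1/2560$. For a regular user, simulated and real histories are hard to tell apart, and the median inherits the accuracy of the real oracle.

**Lemma 4 (Accuracy of the Median).** *Condition also on $\pi_{t,1},\dots,\pi_{t,n-1}$, and suppose that user $n$ is regular. With probability at least $1-1/(NT)$, every policy $\pi$ satisfies*
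$$\mathsf h_\pi(f^\star(x_{t,n}),\bar g)\le7200\ \mathbb E_{g\sim\bar q_n}\mathsf h_\pi(f^\star(x_{t,n}),g).$$

By (3), only $O(\mathcal E)$ episodes contain an irregular user in expectation, and each costs at most $N$. Appendix E gives the details.

### 7.4. Large Catalogs and State Spaces

Let $\mathcal F$ be finite. Let $D\ge1$ be the least number such that, for all contexts $x$, all $f_0\in\mathcal F$, all count vectors $\nu$ and all $\rho>0$,
$$\sum_k\nu_k\max\big\{\delta_k(f(x),f_0(x)):\ f\in\mathcal F,\ \langle\nu,\delta(f(x),f_0(x))\rangle\le\rho\big\}\le D\rho.\tag{4}$$
This is a Hellinger analogue of the disagreement coefficient of Foster et al. (2021b). It does not involve the rule, the revenue or $H$, and always $D\le K$.

**Theorem 3 (Structured Arms).** *If $f^\star\in\mathcal F$, some algorithm satisfies*
$$\mathbb E\,\mathrm{Regret}\le C\big(\sqrt{DNT\ln(2NT)\ln|\mathcal F|}+N\ln|\mathcal F|\big).$$

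**Proposition 3 (Linear Models).** *Suppose that each $f\in\mathcal F$ gives response $y$ to arm $k$ with probability $\langle\phi(x,k,y),\vartheta_f(x)\rangle$, with vectors in $\mathbb R^{d}$. Then $D\le8d$.*

This covers linear click models and contextual linear mixture MDPs of any size. We do not claim that the algorithm of Theorem 3 is computationally efficient.

## 8. Lower Bound

Let $\mathfrak R$ be the largest minimax expected regret over all problems of Section 3.1 with $K$ arms, sessions of length at most $H$, and a known class of at most $F$ functions containing $f^\star$.

**Theorem 4 (Minimax Regret).** *For all $K\ge2$, $F\ge K^3$ and $H,N,T\ge1$,*
$$\mathfrak R=\Theta\Big(\min\Big\{NT,\ \sqrt{KNT\ln F}+N\ln F\Big\}\Big),$$
*with universal constants. The lower bound already holds for cascades with one display per user.*

**Corollary 2.** *For contextual MDPs with $S,A\ge2$, $H\ge\log_2S$ and $F\ge(SA)^3$, the same formula holds with $K=SA$. MRBP attains it in polynomial time, given the oracle.*

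In particular, a rate of the form $\sqrt{T+HN}$, which Park and Jia (2025) state under their distributional assumptions, cannot hold for general classes. The proofs are in Appendix F.

## 9. Conclusion

We determined the worst-case regret of multi-user contextual sessions up to a universal constant. It is the same for cascades, contextual MDPs and ordinary contextual bandits with the same number of arms.

The result has limits. The constants are large, and we report no experiments. The running time depends polynomially on $H$. For an infinite class, the oracle error may itself depend on $H$, although it does not for logistic cascades. We do not know whether Theorem 3 holds without the factor $\ln(2NT)$ or with an efficient algorithm.

## Appendix A. Notation Summary

| Symbol | Description |
|---|---|
| $T,N,H,K$ | episodes, users per episode, maximum session length, arms |
| $R,\ V_g(\pi)$ | revenue of a session, and its mean under model $g$ and policy $\pi$ |
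| $c_k$ | number of displays of arm $k$ in a session |
| $\delta_k,\ \mathsf h_\pi$ | squared Hellinger distance for one display, and for a session |
| $\ell_k,\ \mu_k$ | level and quota of arm $k$ |
| $\alpha,\ I,\ J$ | forgetting rate, rehearsal length, number of oracle copies |
| $\mathcal E,\ D$ | oracle error, disagreement coefficient |

## Appendix B. Proof of Propositions

**Proof of Proposition 1.** The recursion of Section 4.1 handles MCCB.

For slates without repetition, let $B$ count the arms whose alarm rang. A display of arm $k$ then earns $u_k=p_ke_k+8w_k$ in expectation, whatever the past alarms. Exchanging adjacent arms shows that some optimal slate is sorted by decreasing $u_k/p_k\in(0,\infty]$. A dynamic program over the sorted arms and the remaining slots selects it, as in Kempe and Mahdian (2008).

For contextual MDPs, round each reward in $R$ down to a multiple of $1/(NTH)$. This lowers $R$ by at most $1/(NT)$. Let $B$ be the indicator, and use backward induction over the step, the state, the accumulated revenue, and one bit recording whether an alarm has rung. ∎

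**Proof of Proposition 2.** Let $\lambda_i(f)$ be the product of the probabilities that $f(x_i)$ assigns to the responses in session $i$. Given a prior $\omega$, the oracle draws $f$ with weight proportional to $\omega(df)\prod_{j<i}\sqrt{\lambda_j(f)}$ and returns $f(x_i)$. Put
$$W_i=\int\prod_{j\le i}\sqrt{\lambda_j(f)/\lambda_j(f^\star)}\ \omega(df).$$
Given the past, $x_i$ and $\pi_i$, the mean of $W_i/W_{i-1}$ is $1-\mathbb E_{g\sim q_i}\mathsf h_{\pi_i}(f^\star(x_i),g)$. Since $\ln z\le z-1$, the sum in (A1) is at most $-\mathbb E\ln W_{NT}$.

(a) For the uniform prior, $W_{NT}\ge1/|\mathcal F|$.

(b) Let $\omega$ be uniform on the ball $\mathcal B$ of radius $c_\theta$. Put $\eta=1/(1+2c_zc_\theta NT)$ and $U=(1-\eta)\theta^\star+\eta\mathcal B$. Then $\omega(U)=\eta^{d+K}$, and on $U$ every logit is within $1/(NT)$ of the truth.

Shifting a logit $u$ by $v$, with $|v|\le1$, gives Kullback–Leibler divergence at most $\frac12e^{|v|}\sigma(u)v^2\le2\sigma(u)v^2$. A session has at most one click, so its divergence is at most $2/(NT)^2$. Restricting the integral to $U$ and applying Jensen's inequality gives $-\mathbb E\ln W_{NT}\le(d+K)\ln(1/\eta)+1$. ∎

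**Proof of Proposition 3.** The argument uses leverage scores, as in sensitivity bounds for robust regression (Musco et al. 2022). Fix $x,f_0,\nu,\rho$, and consider only functions $f$ that are feasible in (4).

For $j=(k,y)$, let $a_j$ be the response probability under $f_0$, and $a_j+v_j(f)$ the probability under $f$. Put $\psi_j(v)=v^2/(a_j+|v|)$, with $\psi_j(0)=0$. Since
$$\tfrac12(a+|v|)\le(\sqrt a+\sqrt{a+v})^2\le4(a+|v|),$$
we have $\frac18\sum_y\psi_j(v_j)\le\delta_k\le\sum_y\psi_j(v_j)$.

Let $M_j=\max_f|v_j(f)|$, discard indices with $M_j=0$, and put $w_j=\nu_k/(a_j+M_j)$. Every feasible $f$ satisfies
$$\sum_jw_jv_j^2\le\sum_j\nu_k\psi_j(v_j)\le8\rho.$$
The vectors $(\sqrt{w_j}\,v_j(f))_j$ lie in a subspace of dimension at most $d$. If $\Pi$ is the orthogonal projection onto it, Cauchy–Schwarz gives $w_jM_j^2\le8\rho\,\Pi_{jj}$. The left side of (4) is therefore at most
$$\sum_j\nu_k\psi_j(M_j)=\sum_jw_jM_j^2\le8d\rho.\qquad∎$$

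## Appendix C. Preparatory Lemmas

**Lemma 5 (Truncated Sums).** *Let $X_k\ge0$ be random variables, with any dependence. Let $v_k\ge0$ be constants such that $\mathbb P(X_k\ge v_k)\ge q$ for every $k$. Then $\mathbb E[1\wedge\sum_kX_k]\ge q\,(1\wedge\sum_kv_k)$.*

**Proof.** If $\sum_kv_k>1$, scale $v$ down until its sum is one. Then $1\wedge\sum_kX_k\ge\sum_kv_k\mathbf 1\{X_k\ge v_k\}$. Take expectations. ∎

**Proof of Lemma 1.** Work under $P$, and write $\mathsf h=\mathsf h(P,Q)$. Let $Z_j$ be the square root of the likelihood ratio of $Y_1,\dots,Y_j$ under $Q$ against $P$, with $Z_0=1$. Put $A_j=\sum_{i\le j}\Delta_i$.

The conditional mean of $Z_j$ is $Z_{j-1}(1-\Delta_j)$, and $Z_j^2$ is a supermartingale. Hence every stopping time $\kappa\le m$ satisfies
$$u(\kappa):=1-\mathbb EZ_\kappa=\mathbb E\sum_{j\le\kappa}Z_{j-1}\Delta_j,\qquad\mathbb E(1-Z_\kappa)^2\le2u(\kappa).$$
The function $u$ is nondecreasing, and $u(m)=\mathsf h$. Stopping at the earlier of $\kappa$ and the first time that $|Z_j-1|\ge z$ gives
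$$\mathbb P\Big(\max_{j\le\kappa}|Z_j-1|\ge z\Big)\le\frac{2u(\kappa)}{z^2}.\tag{5}$$

*Lower bound.* By (5), all $Z_j$ exceed $1/2$ except with probability $8\mathsf h$. When they do, $A_m\le2\sum_jZ_{j-1}\Delta_j$. Thus $\Psi\le8\mathsf h+2\mathsf h$.

*Upper bound.* Let $\kappa=\max\{j\le m:A_j\le1/4\}$. This is a stopping time, because $\Delta_{j+1}$ is known at time $j$. Put $u=u(\kappa)$ and $X=(\max_{j\le\kappa}Z_j-2)_+$. By (5), $\mathbb EX\le\int_1^\infty2uz^{-2}dz=2u$. Therefore
$$u\le\mathbb E[(2+X)A_\kappa]\le2\Psi+u/2,$$
so $u\le4\Psi$. Also $\mathbb P(\kappa<m)\le4\Psi$. Finally,
$$\mathsf h\le u+\mathbb E[Z_\kappa\mathbf 1\{\kappa<m\}]\le u+2\,\mathbb P(\kappa<m)+\mathbb EX\le20\Psi.\qquad∎$$

**Proof of Lemma 2.** The claim is trivial for $\rho>1$, so assume $\rho\le1$. Put $b=\mathbb E_{g,\pi}[1\wedge s(c)]$.

Cut the session just before the first display that would make $s\ge1$. Under $g$, a cut occurs with probability at most $b$. The counts $c'$ of the retained part satisfy $s(c')<1$, so $\langle c',\delta\rangle\le\rho\,(1\wedge s(c))$. By Lemma 1, the laws of the retained part under $f$ and $g$ are within total variation distance
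$$\sqrt{40\rho b}\le b+10\rho.$$

Let $R^+$ and $R^-$ equal $R$ when there is no cut, and equal $1$ and $0$, respectively, when there is one. Both are functions of the retained part, and $R^-\le R\le R^+$. Hence
$$V_f(\pi)\le\mathbb E_{f,\pi}R^+\le\mathbb E_{g,\pi}R^++b+10\rho\le V_g(\pi)+2b+10\rho.$$
The same argument with $R^-$ gives the other direction. ∎

**Proof of Lemma 3.** Let $\ell^0=0,\ell^1,\dots,\ell^I$ be the levels when step 2 is repeated $I$ times. Let $L=\ell^i$, with $i$ uniform on $\{0,\dots,I-1\}$ and independent of the rehearsal. The algorithm returns $\pi_L$. Choose an integer $m_k\ge0$ with
$$\mathbb P(L_k\le m_k)\ge\tfrac12,\qquad\mathbb P(L_k\ge m_k)\ge\tfrac12,$$
and set $\mu_k=2^{m_k}$. Let $a_k(\ell)$ be the probability that the alarm of arm $k$ rings during a session of $\pi_\ell$ under $g$.

*Step 1: alarms are rare.* The expected number of raises of arm $k$ is $(1-\alpha)I\,\mathbb Ea_k(L)$. It equals the expected number of lowerings, which is at most $\alpha I$, plus $\mathbb E\ell^I_k$.

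From a level of at least $\bar\ell$, a raise has probability at most $H2^{-\bar\ell}\le\alpha$. Thus $\mathbb E\ell_k^I\le\bar\ell+\alpha I\le2\alpha I$. Since $\alpha\le1/2$,
$$\mathbb Ea_k(L)\le6\alpha.\tag{6}$$

*Step 2: proof of (i).* Let $\pi$ be any policy, run without regard to alarms. Since $1-e^{-z}\ge\frac12(1\wedge z)$, at levels $\ell$ we have
$$\mathbb E_{g,\pi}B\ \ge\ \mathbb E_{g,\pi}\Big[1-\prod_k(1-2^{-\ell_k})^{c_k}\Big]\ \ge\ \tfrac12\,\mathbb E_{g,\pi}\Big[1\wedge\sum_kc_k2^{-\ell_k}\Big].$$
Average over $\ell=L$. Each $2^{-L_k}$ is at least $1/\mu_k$ with probability at least $1/2$. By Lemma 5, applied for each fixed $c$, the average is at least $b(\pi)/4$.

Under $\pi_\ell$, the mean of $B$ is at most $\sum_ka_k(\ell)$. Averaging the optimality property (1) over $L$ and using (6) gives
$$V_g(\pi)+2b(\pi)\le V_g(p)+8\sum_k\mathbb Ea_k(L)\le V_g(p)+48K\alpha.$$

*Step 3: proof of (ii).* Let $m_k\ge1$. The quantity $(\ell_k-m_k+1)_+$ starts at zero and stays nonnegative. It increases by one at each raise from a level of at least $m_k-1$, and decreases by one at each lowering from a level of at least $m_k$. Taking expectations,
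$$(1-\alpha)\,\mathbb E\big[a_k(L)\mathbf 1\{L_k\ge m_k-1\}\big]\ \ge\ \alpha\,\mathbb P(L_k\ge m_k)\ \ge\ \alpha/2.\tag{7}$$

If the alarm of arm $k$ rings, then either $c_k>2^{\ell_k}$ or it rings during the first $2^{\ell_k}$ displays of that arm. Each alarm is drawn after its arm has been chosen, so the expected number of rings during those displays is $2^{-\ell_k}\mathbb E[c_k\wedge2^{\ell_k}]$. For $\ell_k\ge m_k-1$, it follows that
$$a_k(\ell)\le2\,\mathbb E_{g,\pi_\ell}[1\wedge c_k2^{-\ell_k}]\le4\,\mathbb E_{g,\pi_\ell}[1\wedge c_k/\mu_k].$$
Together with (7), this proves (ii). ∎

**Proof of Lemma 4.** Consider two laws of a sequence $g^1,\tau_1,\dots,g^{n-1},\tau_{n-1},g^n$. In both, $g^j$ is drawn from the oracle given the preceding sessions and $x_{t,j}$. The session $\tau_j$ follows $\pi_{t,j}$, under $f^\star(x_{t,j})$ in the first law and under $g^j$ in the second.

In the first law, $g^n\sim\bar q_n$. In the second, $g^n$ is distributed as a model recorded by Algorithm 2. By Lemma 1, the total variation distance between the two laws is at most
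$$\Big(40\sum_{j<n}\epsilon_{t,j}\Big)^{1/2}\le\tfrac18.$$

Write $f=f^\star(x_{t,n})$. Choose $v_k$ such that, for $g\sim\bar q_n$,
$$\mathbb P(\delta_k(f,g)\ge v_k)\ge\tfrac14\ge\mathbb P(\delta_k(f,g)>v_k).$$
Call a recorded model $g$ *good for $k$* if $\delta_k(f,g)\le v_k$. The $J$ models are independent, and each is good for $k$ with probability at least $5/8$. By Hoeffding's inequality, every arm has more than $J/2$ good models, except with probability $Ke^{-J/32}\le1/(NT)$.

Work on this event. For arm $k$, the good distributions lie within distance $2\sqrt{v_k}$ of one another. So the ball that defines the median has radius at most $2\sqrt{v_k}$. It holds a majority, and hence a good distribution. Therefore $\delta_k(f,\bar g)\le9v_k$. By (2), Lemma 5 with $q=1/4$, and (2) again,
$$\mathsf h_\pi(f,\bar g)\le180\,\mathbb E_{f,\pi}[1\wedge\langle c,v\rangle]\le720\,\mathbb E_{g\sim\bar q_n}\mathbb E_{f,\pi}[1\wedge\langle c,\delta(f,g)\rangle]\le7200\,\mathbb E_{g\sim\bar q_n}\mathsf h_\pi(f,g).\qquad∎$$

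## Appendix D. Regret of RBP

**Proof of Theorem 1.** Take the quotas of Lemma 3, and put
$$s(c)=\sum_kc_k/\mu_k,\qquad\rho=\sum_{k:\mu_k>1}\mu_k\delta_k.$$

**Value-error terms.** If $s(c)<1$, then $c_k=0$ whenever $\mu_k=1$, and $c_k\le s(c)\mu_k$ for every $k$. Hence $\langle c,\delta\rangle\le\rho\,s(c)$, and Lemma 2 applies. Combined with Lemma 3(i), it gives
$$V_f(\pi)\le V_g(p)+48K\alpha+10(1\wedge\rho)\quad\text{for every }\pi.$$
Averaging Lemma 3(i) over $\pi\sim p$ gives $2b(p)\le48K\alpha$. So Lemma 2 also yields
$$V_f(p)\ge V_g(p)-48K\alpha-10(1\wedge\rho).$$

**Estimation term.** For every $c$, the quantity
$$\frac1{\max\{1,\rho\}}\sum_{k:\mu_k>1}\mu_k\delta_k\,(1\wedge c_k/\mu_k)$$
is at most $1$ and at most $\langle c,\delta\rangle$. Taking expectations and using Lemma 3(ii) and (2),
$$\frac\alpha8\,(1\wedge\rho)\le\mathbb E_{g,p}[1\wedge\langle c,\delta\rangle]\le10\,\mathsf h_p(f,g).$$

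**Combining.** The regret is at most $96K\alpha+20(1\wedge\rho)\le96K\alpha+1600\,\mathsf h_p(f,g)/\alpha$. ∎

## Appendix E. Total Regret of MRBP

**Proof of Theorem 2.** We divide the users into three groups.

**Irregular users.** Episode $t$ contains one only if $\sum_n\epsilon_{t,n}>1/2560$. By (3), their expected number is at most $2560N\mathcal E$. Each has regret at most one.

**Failures of the median.** The expected number of regular users for whom the conclusion of Lemma 4 fails is at most one.

**Remaining users.** Membership in this group is determined before Algorithm 1 is called for the user. By Theorem 1 and Lemma 4, the user's conditional expected regret is at most $96K\alpha$ plus $1600\cdot7200/\alpha$ times the conditional mean of $\epsilon_{t,n}$.

**Total bound.** Using (3) once more,
$$\mathbb E\,\mathrm{Regret}\le96K\alpha NT+1600\cdot7200\,\mathcal E/\alpha+2560N\mathcal E+1.$$
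The stated choice of $\alpha$ and the condition $\mathcal E\ge1/2$ give the result. ∎

Corollary 1 follows from Proposition 2(b).

**Proof of Theorem 3.** The preceding proof used Algorithm 1 only through Theorem 1. We show that, for every context, model $g$ and integer $m\ge1$, some distribution $p$ satisfies
$$\max_\pi V_f(\pi)-V_f(p)\le\frac{CD\ln(2m)}m+200m\,\mathsf h_p(f,g)\quad\text{for all }f\in\mathcal F.\tag{8}$$
This suffices. We may assume $|\mathcal F|\ge2$ and $D\le NT$, and then repeat the preceding proof with (8), Proposition 2(a) and $m=\lceil(DNT\ln(2NT)/\ln|\mathcal F|)^{1/2}\rceil$.

**Changing the center.** Write $\delta^f=\delta(f,g)$. Given $\nu$ and $\rho$, suppose that $\mathcal F_\rho=\{f:\langle\nu,\delta^f\rangle\le\rho\}$ contains some $f_0$. Every $f\in\mathcal F_\rho$ satisfies $\langle\nu,\delta(f,f_0)\rangle\le4\rho$ and $\delta_k^f\le2\delta_k(f,f_0)+2\delta_k^{f_0}$. By (4),
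$$\sum_k\nu_k\max_{f\in\mathcal F_\rho}\delta_k^f\le(8D+2)\rho.\tag{9}$$

**A symmetric game.** With an empty maximum equal to zero, define
$$s(c,\nu)=\max_{f:\ \langle\nu,\delta^f\rangle\le1}\ \frac{\langle c,\delta^f\rangle}{\langle\nu,\delta^f\rangle+1/m}.$$
Let $m+1$ players each choose a policy and run an independent session under $g$. Player $i$ has counts $c^i$, and the others have total counts $\nu^{-i}$. Player $i$ receives its revenue plus $2\beta_i$, where $\beta_i=1\wedge s(c^i,\nu^{-i})$.

Every finite symmetric game has a symmetric mixed equilibrium (Nash 1951). Let $p$ be one, and let $b(\pi)$ be the mean of $\beta_i$ when player $i$ uses $\pi$ and the others use $p$. Then
$$V_g(\pi)+2b(\pi)\le V_g(p)+2b(p)\quad\text{for every }\pi.\tag{10}$$

**Total bonus.** Fix all sessions. Let $\tilde c^i$ be the counts of the shortest prefix of session $i$ at which $s(\cdot,\nu^{-i})\ge1$, or of the whole session if there is none. Put $\nu=\sum_i\tilde c^i$.

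For each player with $\beta_i>0$, let $f_i$ attain $s(\tilde c^i,\nu^{-i})$, and set $u_i=\langle\tilde c^i,\delta^{f_i}\rangle$ and $U_i=\langle\nu,\delta^{f_i}\rangle$. One display adds at most one to $u_i$, so $u_i\le3$ and $U_i\le4$. Since $1\wedge z\le2z/(1+z)$ and $U_i\le u_i+\langle\nu^{-i},\delta^{f_i}\rangle$,
$$\beta_i\le\frac{2u_i}{U_i+1/m}.$$

Group these players by the least $j\ge0$ with $U_i\le\rho_j:=2^j/m$. There are at most $\log_2m+4$ groups. In group $j$ we have $U_i+1/m\ge\rho_j/2$, and (9) gives $\sum u_i\le(8D+2)\rho_j$. By symmetry,
$$b(p)\le\frac{4(8D+2)(\log_2m+4)}{m+1}.\tag{11}$$

**Value error.** Let $\nu$ now be the total counts of $m$ independent sessions of $p$ under $g$. For fixed $\nu$, apply Lemma 2 with $s(\cdot,\nu)$ and $\rho=\langle\nu,\delta^f\rangle+1/m$. If $\langle\nu,\delta^f\rangle>1$, its conclusion holds trivially.

By subadditivity and (2), $\mathbb E[1\wedge\langle\nu,\delta^f\rangle]\le10m\,\mathsf h_p(f,g)$. Averaging over $\nu$ therefore gives
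$$|V_f(\pi)-V_g(\pi)|\le2b(\pi)+10/m+100m\,\mathsf h_p(f,g).$$
With (10), the regret is at most $4b(p)+20/m+200m\,\mathsf h_p(f,g)$. Now (11) proves (8). ∎

## Appendix F. Proof of the Lower Bound

**Proof of Theorem 4.** The upper bound follows from Theorem 2, Proposition 2(a) and $\mathrm{Regret}\le NT$. For the lower bound it suffices to treat the two terms separately, each capped at $NT$. In both constructions, a user sees one arm and a click pays one.

**The concurrency term.** Take $\lfloor\log_2F\rfloor$ contexts. For each, a hidden fair bit decides which of arms 1 and 2 is always clicked. No other arm is ever clicked. In episode $t\le\log_2F$, give every user context $t$. The expected regret is at least $\frac N2\min\{T,\lfloor\log_2F\rfloor\}$.

**The square-root term.** We adapt the paired-arm construction for expert advice of Ito (2024) and Chase et al. (2025). Our analysis allows the learner to see a whole episode's contexts in advance.

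Form $G=\lfloor K/2\rfloor$ pairs of arms $(j,\pm1)$, and give any leftover arm the sign $+1$. Put $r=\lfloor F/G\rfloor$, so that $r\ge2K^2$ and $r\ge F^{2/3}$. Contexts are independent and uniform on $\{\pm1\}^r$. Under the function $f^{j,i}$, arm $(j,\sigma)$ is clicked with probability $\frac12(1+\varepsilon\sigma x(i))$, and all arms outside pair $j$ with probability $\frac12$. The class has $Gr\le F$ members. Set
$$\varepsilon^2=\min\Big\{\frac14,\ \frac{G\ln r}{256NT}\Big\},\qquad m=\Big\lfloor\frac{16NT}G\Big\rfloor.$$
Then $(1+\varepsilon^2)^m\le r^{1/16}$ and $e^{N\varepsilon^2/K}\le r^{1/16}$.

*Step 1: a rarely displayed pair.* Fix a learner. Let $P_0$ be the law under which every click is a fair coin. By Markov's inequality, some pair $j$ has $P_0(O)\le1/16$, where $O$ is the event that the pair is displayed more than $m$ times.

Let $P_i'$ be the law under which the first $m$ displays of this pair follow $f^{j,i}$ and all other clicks are fair. Off $O$, it agrees with the law under $f^{j,i}$. Let $P'$ be the average of the $P_i'$.

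Let $\mathcal S_t$ be the users of episode $t$ who receive one of those first $m$ displays. For a user $u$, let $\sigma_u$ be the sign of the displayed arm. Let $\xi_u=\sigma_u$ after a click and $\xi_u=-\sigma_u$ otherwise. The likelihood ratio of $P_i'$ against $P_0$ after $t$ episodes is
$$L_{i,t}=\prod_{u\in\mathcal S_1\cup\dots\cup\mathcal S_t}(1+\varepsilon\xi_ux_u(i)).$$
Put $W_t=r^{-1}\sum_iL_{i,t}$ and $\zeta_t=r^{-2}\sum_iL_{i,t}^2$. There are at most $m$ factors, each with conditional second moment $1+\varepsilon^2$. Hence $\mathbb E_0\zeta_t\le r^{-15/16}$.

*Step 2: the pair is not detected.* For a nonempty set $U$ of users of episode $t$, put
$$\gamma_U=\frac1r\sum_iL_{i,t-1}\prod_{u\in U}x_u(i).$$
Given earlier episodes, this is a Rademacher sum with variance $\zeta_{t-1}$. Integrating Hoeffding's tail bound shows that $(\gamma_U^2-2|U|\zeta_{t-1}\ln K)_+$ has conditional mean at most $4\zeta_{t-1}K^{-|U|}$.

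Under $P_0$, the signs $\xi_u$ of episode $t$ are independent and fair given the past, the contexts and the displayed arms. Expanding the product gives
$$
\begin{aligned}
\mathbb E_0(W_t-W_{t-1})^2&=\mathbb E_0\sum_{\emptyset\ne U\subseteq\mathcal S_t}\varepsilon^{2|U|}\gamma_U^2\\
&\le\mathbb E_0\Big[\zeta_{t-1}\Big(2\ln K\cdot|\mathcal S_t|\varepsilon^2(1+\varepsilon^2)^{|\mathcal S_t|}+4\big((1+\varepsilon^2/K)^N-1\big)\Big)\Big]\\
&\le r^{-7/8}N\varepsilon^2(2\ln K+2).
\end{aligned}
$$
Now use $2\ln K+2\le2\ln r$, $G\le\sqrt r/2$ and $r^{-3/8}\ln^2r\le4$. Since $W_t$ is a martingale,
$$\mathbb E_0(W_T-1)^2\le\frac{r^{-3/8}\ln^2r}{256}\le\frac1{64}.$$
Thus $\mathrm{TV}(P',P_0)\le1/16$, and $P'(O)\le1/8$.

*Step 3: the sign is not guessed.* For every user $u$, since $r\ge8$,
$$\frac1r\sum_iP_i'(\sigma_u=x_u(i))=\frac12+\frac12\,\mathbb E_0[\sigma_u\gamma_{\{u\}}]\le\frac12+\frac12r^{-15/32}\le0.7.$$
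An optimal display requires $\sigma_u=x_u(i)$. Averaged over $i$, the expected fraction of optimal displays under $f^{j,i}$ is therefore at most $0.7+1/8<5/6$. Every other display loses at least $\varepsilon/2$. Hence some $f^{j,i}$ has expected regret at least
$$\varepsilon NT/12=\Omega\big(\min\{NT,\sqrt{KNT\ln F}\}\big).\qquad∎$$

**Proof of Corollary 2.** The upper bound and the running time follow from Theorem 2 and Propositions 1 and 2(a).

For the lower bound, let $h=\lfloor\log_2S\rfloor-1$. Use a known deterministic binary tree of depth $h$ with zero rewards, and one absorbing state with zero reward. Each leaf–action pair pays a Bernoulli reward and leads to the absorbing state. This uses at most $S$ states, and the reward is paid at step $h+1\le H$. A session amounts to one display among $K'=2^hA$ arms, where $\max\{2,SA/4\}\le K'\le SA$. The constructions above therefore apply with $K'$ arms. ∎
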